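# Pricing the Balance: The Optimal Privacy–Utility Trade-off in Collaborative Medical Prediction Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collaborative medical prediction platform lets many doctors serve one patient, and it has to protect both sides. Lin, Liu and Wang (2025) posed its design as the minimization of prediction error under two privacy budgets. They left this problem unsolved and analyzed one scheme for Hölder exponents $r\le1$. We determine the optimal value up to constant factors, for every $r>0$, over all protocols, and with both budgets enforced against the best attacker. Suppose that $q$ quasi-identifiers may be located to within $2\mu$ with probability at most $U$. Then patient privacy costs a squared error of order $(\mu^q/U)^2$ when $r<q$. For $q\ge2$ the cost has a phase transition at $r=q$, which we also determine. The doctors' budget costs nothing. A one-shot protocol that groups patients along level sets of the predictor attains the optimum, whereas every protocol that perturbs the query pays $(\mu^q/U)^{2\min(r,1)/q}$.

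## 1. Introduction

On an online collaborative medical prediction platform (CMPP), a patient's query is answered from the records of $m$ doctors. Pooling $n$ records improves accuracy but creates two risks. The patient may be re-identified from attributes such as age and weight. A doctor's model may be copied by a platform that observes his answers.

Lin et al. (2025) treated both risks together. Their privacy-preserving platform, TB-PPCMPP, rounds the query on a binary tree of depth $k$ (TQMA) and swaps answers between doctors of nearby rank (BSTD). Their main theorem concerns $d$ attributes, Hölder exponents $r\le1$ and balanced local samples. Under an activity condition on the local estimates, it asserts three bounds:

- a squared error of order $n^{-2r/(2r+d)}\log^{2r}n$;
- a correct-orientation (CO) index of order $2^k\mu$ for patients;
- a record-linkage (RL) index of at most $(p_{\rm lower}-1)/m$ for doctors, where $p_{\rm lower}\ge2$ is the smallest swapping distance.

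That theorem describes one scheme at generous budgets. It does not say how small the budgets can be before accuracy suffers, how much is lost beyond that point, or whether perturbing the query is the right design. Its two indices also measure particular attacks, which better attacks can circumvent. We answer all three questions against arbitrary inference attacks.

### 1.1 Road-map and Our Approach

We first replace CO and RL by the success rates of the best attackers. We then observe that the platform needs to learn only the prediction, so patients with nearly equal predictions can share a group however different their attributes are. This leads to *level-set microaggregation* (LSMA). The doctors contribute through *masked pooling* (MP), which discloses only a sum.

The main work is to find how much an accurate prediction must reveal about its input. A prediction is most revealing when the regression function has many nearly flat pieces at different heights, because the height then identifies the piece. Sard's theorem limits the number of such pieces, and Whitney's example produces many of them. Quantitative forms of these two facts give matching bounds.

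### 1.2 Related Work

The closest work is Lin et al. (2025), which builds on distributed local average regression (Chang et al. 2017). Cai et al. (2024) find minimax rates for federated nonparametric regression under differential privacy, and Dwork and Feldman (2018) study private prediction. Both protect training records rather than the query.

On the patient side, Fredrikson et al. (2014) showed that a drug dose can expose a patient's attributes. Guessing probability has been traded against utility on finite alphabets by Asoodeh et al. (2019), Nageswaran and Narayan (2019), and Ah-Fat and Huth (2019). Our index is a query version of the reconstruction robustness of Balle et al. (2022). Kumar and Kargaran (2026) protect queries by local differential privacy and obtain minimax rates for finitely valued representations. Following Ghazi et al. (2023), they bin the predicted value, so binning the output is an existing idea. To our knowledge, the optimal trade-off over smoothness classes has not been determined before.

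On the doctor side, Wang et al. (2025) give a statistical theory of model stealing. Our masks are those of secure aggregation (Bonawitz et al. 2017), and our extraction bound applies an inequality of Hoeffding (1948).

The geometric tools come from Whitney (1935) and Yomdin (1983). At the critical smoothness, Bates (1993) proved that the critical values form a null set; see also Bourgain et al. (2015). We need a rate there and prove one as a lemma. Our estimator compares fits across scales in the spirit of Lepski (1990).

### 1.3 Our Contributions

- *Methodology development:* We construct a platform, LM-PPCMPP, from LSMA, MP and a new pooled predictor. The predictor lies in a fixed Hölder ball for every data set and has the optimal pointwise rate with no logarithmic loss.
- *Theoretical novelty:* Theorem 1 solves the constrained problem up to constants for all $r>0$, with no balance or activity condition. Theorem 2 solves it within the class of query-perturbation protocols, which contains TB-PPCMPP. The two privacy costs are polynomially far apart unless $q=1$ and $r\ge1$.
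- *Management implication:* The theorems identify the budget below which privacy must cost accuracy. No cryptographic tool lowers this threshold while the platform learns the prediction.

### 1.4 Organization

Section 2 introduces the privacy principles and mechanisms. Section 3 states the optimization problem and the protocol. Section 4 gives the main results, and Section 5 concludes. Algorithms and proofs are in the appendices. The paper is theoretical and reports no experiments.

## 2. Privacy Issues of CMPP

Let $\mathbb I=[0,1]$. A query is $x=(u,w)\in\mathbb I^d$, where $u\in\mathbb I^q$ holds the quasi-identifiers, $1\le q\le d$, and $w$ holds the other attributes. Each of $m\ge2$ doctors has a data set $D_j$ of $n_j\ge1$ records. Write $D=(D_1,\dots,D_m)$ and $n=\sum_jn_j$.

The records are independent copies of $(x,y)\sim P$, where $P$ belongs to the class $\mathcal P$ of Assumption 1 below. We write $\rho$ for the density of $x$ and $f^\diamond(x)=E[y\mid x]$.

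A *protocol* $\Pi$ is any randomized procedure with inputs $(x,D)$ at whose end the platform holds a prediction $Y\in\mathbb R$. It may use many rounds and trusted components, but it may not depend on $P$. All parties follow the protocol, and attackers may process what they see in any way.

For $r>0$ put $p=\lceil r\rceil$. The ball $\mathcal H_d^r(L)$ consists of the functions on $\mathbb I^d$ whose partial derivatives of orders $0,\dots,p-1$ are bounded by $L$ and satisfy
$$|\partial^\alpha f(x)-\partial^\alpha f(x')|\le L\|x-x'\|^{r-p+1},\qquad|\alpha|=p-1 .$$
Here $\|\cdot\|$ is the Euclidean norm, and $|S|$ will denote Lebesgue measure. Positive constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $d$ and the parameters of Assumption 1.

### 2.1 Privacy Preservation against Attribute Attacks

The CO index of Lin et al. (2025) is the fraction of perturbed queries that lie within $2\mu$ of their originals. It cannot serve as a constraint over all protocols. For $\mu<1/4$, shifting $u_1$ by $1/2$ modulo one makes it zero and hides nothing. We therefore let the attacker choose the guess.

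**Definition 1 (optimal correct orientation).** Draw $(u,w)\sim\rho$ independently of $D$. Let $\mathrm{View}$ be everything seen by the platform and all the doctors, including $Y$ and $D$. Define
$$CO^\star(\Pi,\mu)=\sup_{P\in\mathcal P}\ \sup_{\mathcal A}\ \Pr\big(\|\mathcal A(\mathrm{View},w)-u\|\le2\mu\big),$$
where $\mathcal A$ ranges over all randomized maps. Let $U_0$ be the same quantity for attackers who see only $w$.

Every protocol has $CO^\star\ge U_0$, and $U_0\asymp\mu^q$ for $0<\mu\le1$. If a perturbed query is sent, the attacker may use it as the guess. Hence $CO^\star$ dominates the expected CO index.

Given a predictor $g$ and a width $\delta$, let $\mathcal I_\delta=\{[i\delta,(i+1)\delta):i\in\mathbb Z\}$. **LSMA** reports only the midpoint of the interval of $\mathcal I_\delta$ that contains the predicted value. For $g$ defined on $\mathbb I^q$, the best attacker's success under a uniform query is
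$$\mathrm{Leak}(g,\delta,\mu)=\sum_{I\in\mathcal I_\delta}\ \sup_{z\in\mathbb R^q}\big|\{u\in\mathbb I^q:g(u)\in I,\ \|u-z\|\le2\mu\}\big|\le1 .$$
Put $\omega(t)=1$ for $t\ge1$. For $0<t<1$ put
$$\omega(t)=\begin{cases}1,&r<q\text{ or }q=1,\\ \log^{-q}(e/t),&r=q\ge2,\\ t^{(r-q)/(r-1)},&r>q\ge2.\end{cases}$$

**Proposition 1.** *For $g\in\mathcal H_q^r(L)$ and $0<\delta,\mu\le1$,*
$$\mathrm{Leak}(g,\delta,\mu)\le C\,\frac{\mu^q}{\delta}\,\omega(\delta/\mu).$$

### 2.2 Privacy Preservation against Model Extraction Attacks

The RL index measures how often a nearest-neighbor rule links a submitted value to its owner. We again allow every rule.

**Definition 2 (optimal record linkage).** An attacker receives the platform's view, the queries, and the sets $D_1,\dots,D_m$ in a uniformly random order. The attacker then assigns one set to each doctor. $RL^\star(\Pi)$ is the supremum, over $P$ and all attackers, of the expected fraction of correct assignments. Let $V_0$ be its value when the view is withheld.

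Every protocol has $RL^\star\ge V_0$, and $V_0=1/m$ for equal sample sizes. Swapping within a fixed range does not approach this level. Under BSTD, a doctor's true rank differs from his displayed rank by $0$ or by one of $\pm p_{\rm lower},\dots,\pm p_{\rm upper}$. When the answers are distinct, the platform therefore recovers his answer with probability at least $1/(2p_{\rm upper}-2p_{\rm lower}+3)$, however large $m$ is.

**MP** works as follows. Let $s(D_j)$ be a vector obtained by summing a fixed function over the records of $D_j$, and fix a modulus $R$. Each pair $i<j$ of doctors shares an independent vector $\xi_{ij}=-\xi_{ji}$ that is uniform modulo $R$. Doctor $j$ sends
$$W_j=s(D_j)+\sum_{i\ne j}\xi_{ji}\pmod R .$$

**Proposition 2.** *Suppose that all predictions are computed from the queries and $\sum_jW_j$. Then $RL^\star=V_0$.*

*Moreover, let the platform collude with all doctors outside a set $H$ and make any number of adaptive queries. Put $n_H=\sum_{i\in H}n_i$. For $j\in H$, let $g_j=g(D_j)$ be any square-integrable model with values in a separable Hilbert space. Then every estimate $\tilde g$ formed by the coalition satisfies*
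$$E\|\tilde g-g_j\|^2\ge\Big(1-\frac{n_j}{n_H}\Big)E\|g_j-Eg_j\|^2 .\tag{1}$$

An attacker who knows $P$ achieves the error $E\|g_j-Eg_j\|^2$ without observing anything. With $m$ equal doctors and no collusion, unlimited querying thus removes at most a fraction $1/m$ of that error.

## 3. LSMA–MP-based Distributed Learning Framework for PPCMPP

### 3.1 Problem Formulation

We measure a protocol by its worst-case error
$$\mathcal U(\Pi)=\sup_{P\in\mathcal P}\ \sup_{x\in\mathbb I^d}E\big(Y-f^\diamond(x)\big)^2,$$
where $Y$ is the prediction for the query $x$. Given budgets $U$ and $V$, the design problem is
$$\mathcal R=\inf_\Pi\ \mathcal U(\Pi)\quad\text{subject to}\quad CO^\star(\Pi,\mu)\le U,\qquad RL^\star(\Pi)\le V.\tag{2}$$
This is the problem of Lin et al. (2025) with both the mechanisms and the attackers unrestricted. It is feasible exactly when $U\ge U_0$ and $V\ge V_0$.

A *query-perturbation protocol* is one in which the patient sends a single message $Z$, generated from $x$ and private randomness alone. The message belongs to $\mathrm{View}$, and $Y$ is computed from $Z$, $D$ and independent randomness. TB-PPCMPP is such a protocol, as is every scheme that adds data-independent noise to the query. Let $\mathcal R_{\rm qp}$ be the value of (2) within this class.

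### 3.2 One-shot Distributed Learning Framework

LM-PPCMPP has three stages, which Appendix A specifies.

1. Each doctor computes local polynomial statistics on a dyadic tree and sends them through MP. This one message serves all future queries.
2. The platform builds a predictor $\hat f$ from coarse to fine scales, accepting a local correction only when it is small. It passes $\hat f$ to the patient's device.
3. The device evaluates $\hat f(x)$ and reports it through LSMA.

The acceptance test in the second stage is what makes Proposition 1 applicable. An ordinary rate-optimal estimator need not lie in a fixed Hölder ball.

The platform need not be shown $\hat f$. Lin et al. (2025) assume trusted windows that see the raw query and the doctors' answers. If the last two stages run inside one such component, the platform sees only $Y$, and all our guarantees continue to hold.

## 4. Theoretical Verifications

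**Assumption 1.** Fix $r,L,M>0$ and $0<p_{\min}\le1\le p_{\max}$. The class $\mathcal P$ consists of all laws with $f^\diamond\in\mathcal H_d^r(L)$, $|y-f^\diamond(x)|\le M$ and $p_{\min}\le\rho\le p_{\max}$ on $\mathbb I^d$.

Put $\tau=\min\{1,\mu^{q-1}/U\}$ and define
$$\Delta=\frac{\mu^q}{U}\,\kappa,\qquad\kappa=\begin{cases}1,&r<q\text{ or }q=1,\\ \log^{-q}(e/\tau),&r=q\ge2,\\ \tau^{(r-q)/(q-1)},&r>q\ge2.\end{cases}$$

**Theorem 1.** *Let Assumption 1 hold, and let $0<\mu\le1$, $U_0\le U\le1/2$ and $V\ge V_0$. For all $m\ge2$ and all local sample sizes, LM-PPCMPP satisfies $CO^\star\le U$, $RL^\star=V_0$ and (1). Moreover,*
$$c\Big(n^{-\frac{2r}{2r+d}}+\Delta^2\Big)\le\mathcal R\le\mathcal U(\text{LM-PPCMPP})\le C\Big(n^{-\frac{2r}{2r+d}}+\Delta^2\Big).$$
*The lower bound holds even if the attacker observes only $Y$ and the constraint on $RL^\star$ is dropped.*

**Theorem 2.** *Under the same conditions,*
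$$\mathcal R_{\rm qp}\asymp n^{-\frac{2r}{2r+d}}+\Big(\frac{\mu^q}{U}\Big)^{2\min(r,1)/q}.$$

Table 1 compares the two theorems in the range $r\le1$ of Lin et al. (2025). At optimal accuracy, LSMA lowers the attacker's success probability by a factor of order $n^{(q-r)/(2r+d)}$ relative to the best query perturbation. For Lipschitz functions of five quasi-identifiers, this factor is $n^{4/7}$.

**Table 1. The trade-off for $r\le1$**

| Protocols | Privacy term in the optimal error | Budgets that allow the rate $n^{-2r/(2r+d)}$ |
|---|---|---|
| Query perturbation | $(\mu^q/U)^{2r/q}$ | $U\gtrsim\mu^qn^{q/(2r+d)}$ |
| All protocols | $(\mu^q/U)^2$ | $U\gtrsim\mu^qn^{r/(2r+d)}$ |

Smoothness beyond $r=1$ does not reduce the privacy cost of query perturbation, but it does reduce the optimal cost. For fixed $U$ and $q\ge2$, the two costs in root mean squared error are $\mu^{\min(r,1)}$ and $\mu^{\max(r,q)}$. The latter gains a further factor $\log^{-q}(e/\mu)$ at $r=q$.

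**Remark (the depth in the earlier theorem).** Theorem 1 of Lin et al. (2025) allows $2^k\asymp n^{1/(4r+2d)}$, which is too shallow for the error it asserts. Take $f^\diamond=c(1+u_1^r)$ and two queries that differ only in $u_1\in\{0,2^{-k-1}\}$. TQMA sends them to the same point, so one of them has squared error at least $c^22^{-2r(k+1)}/4\asymp n^{-r/(2r+d)}$. The optimal rate requires $2^k\gtrsim n^{1/(2r+d)}$. Even against the uncorrected CO bound $\mu n^{1/(4r+2d)}$, our threshold $\mu^qn^{r/(2r+d)}$ is at most its square when $q\ge2$ and $r\le1$.

## 5. Conclusions and Extensions

We have determined the order of the best prediction error under joint patient and doctor budgets. The doctors' budget is free. The patients' budget costs $\Delta^2$, and grouping by predicted value attains this cost.

The protocol asks more of the participants than TB-PPCMPP does. Doctors compute common statistics and send $O(n^{d/(2r+d)})$ numbers once. The predictor is evaluated on the patient's side or in a trusted component, and Theorem 2 shows that some departure from query perturbation is necessary. We assume that the class parameters are known and that parties follow the protocol, and we make no differential privacy claim for training records. Unknown smoothness, vector-valued predictions and limits on the patient's download are natural next questions.

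## Appendix A: Algorithms

Let $h_k=2^{-k}$ and $k_n=\lceil(\log_2n)/(2r+d)\rceil$. A *node* is a pair $(k,z)$ with $0\le k\le k_n$ and $z\in h_k\mathbb Z^d\cap\mathbb I^d$. Its box and its vector of monomials are
$$Q_{k,z}=\{x\in\mathbb I^d:\|x-z\|_\infty\le h_k\},\qquad b_{k,z}(x)=\big(((x-z)/h_k)^\alpha\big)_{|\alpha|\le p-1}.$$
Its statistics are
$$\Sigma_{k,z}=\sum b_{k,z}(x)b_{k,z}(x)^T,\qquad S_{k,z}=\sum y\,b_{k,z}(x),$$
where the sums run over all records with $x\in Q_{k,z}$.

Fix a nonnegative $\psi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one, and put $\psi_{k,z}(x)=\psi((x-z)/h_k)$. Then $\sum_z\psi_{k,z}=1$ on $\mathbb I^d$. The constants $K$ and $K_1$ below are fixed in Appendix B.

**Algorithm 1: Pooled predictor**

1. For each node, form the least-squares polynomial $P_{k,z}=b_{k,z}^T\Sigma_{k,z}^+S_{k,z}$, where $+$ denotes the pseudoinverse.
2. Set $F_{-1}=0$. For $k=0,\dots,k_n$, *accept* the node $(k,z)$ if
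$$\sup_{Q_{k,z}}|\partial^\alpha(P_{k,z}-F_{k-1})|\le Kh_k^{r-|\alpha|}\quad\text{for all }|\alpha|\le p,$$
and then set
$$F_k=F_{k-1}+\sum_{z:\,(k,z)\text{ accepted}}\psi_{k,z}\,(P_{k,z}-F_{k-1}).$$
3. Output $\hat f=F_{k_n}$.

**Algorithm 2: LM-PPCMPP**

1. Doctor $j$ lets $s(D_j)$ be his contribution to all the $\Sigma_{k,z}$ and $S_{k,z}$. He sends it through MP with $R=4n(1+L+M)$.
2. Every pooled entry has absolute value less than $R/2$, so the platform recovers it from $\sum_jW_j$. The platform runs Algorithm 1 and passes $\hat f$ to the patient.
3. Put $\delta=K_1\Delta$. If $\delta\le1$, the patient reports the midpoint $Y$ of the interval of $\mathcal I_\delta$ that contains $\hat f(x)$. Otherwise she reports $Y=0$.

## Appendix B: Proofs of Theoretical Results

We begin with three geometric lemmas and an analysis of Algorithm 1. The first lemma rests on the following result of Yomdin (1983), which is the polynomial case of Yomdin and Comte (2004, Theorem 9.2).

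> If $T$ is a polynomial of degree at most $p$ on a ball of radius $s$ in $\mathbb R^q$, and $\lambda>0$, then $T(\{\|\nabla T\|\le\lambda\})$ can be covered by $C(p,q)$ intervals of length $\lambda s$.

**Lemma 1.** *Let $r>1$ and $g\in\mathcal H_q^r(L)$. Let $Q\subset\mathbb I^q$ be a cube of side at most $s$. Then $g(\{u\in Q:\|\nabla g(u)\|\le s^{r-1}\})$ can be covered by $C$ intervals of length $s^r$.*

**Proof.** Let $T$ be the Taylor polynomial of degree $p-1$ at the center of $Q$. On $Q$ we have $|g-T|\le Cs^r$ and $\|\nabla g-\nabla T\|\le Cs^{r-1}$. Apply Yomdin's result on a ball containing $Q$ with $\lambda=(C+1)s^{r-1}$. Enlarge each interval by $Cs^r$ on both sides and subdivide. $\Box$

**Lemma 2.** *Let $r>1$, $g\in\mathcal H_q^r(L)$ and $0<\lambda\le1$. For every interval $I$ and every axis-parallel cube $Q$ of side $\sigma$,*
$$\big|\{u\in Q\cap\mathbb I^q:g(u)\in I,\ \|\nabla g(u)\|\ge\lambda\}\big|\le C\sigma^{q-1}\big(1+\sigma\lambda^{-1/(r-1)}\big)\frac{|I|}{\lambda}.$$

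**Proof.** Put $\lambda'=\lambda/\sqrt q$. It suffices to treat, for each $i$, the points where $|\partial_ig|\ge\lambda'$. Cut each line of $Q\cap\mathbb I^q$ in direction $i$ into at most $C(1+\sigma\lambda^{-1/(r-1)})$ segments of length at most $c\lambda^{1/(r-1)}$.

If $c$ is small, then on each segment $\partial_ig$ is within $\lambda'/4$ of a polynomial $T$ of degree at most $p-2$. The points in question lie in $\{|T|\ge3\lambda'/4\}$, which has at most $2p$ components. On each component $|\partial_ig|\ge\lambda'/2$, so $g$ is monotone there and the preimage of $I$ has length at most $2|I|/\lambda'$. Fubini's theorem finishes the proof. $\Box$

**Lemma 3.** *Let $q\ge2$, $g\in\mathcal H_q^q(L)$ and $0<\lambda\le1$. The $\lambda$-neighborhood of $g(\{\|\nabla g\|\le\lambda\})$ has measure at most $C\log^{-q}(e/\lambda)$.*

**Proof.** Since $g$ is bounded, we may assume that $\lambda$ is smaller than a suitable constant. Put $s=\lambda^{1/q}$ and $t_k=s^{3^{1-k}}$ for $1\le k\le q-1$. Then $t_1=s\ge\lambda$ and $t_k=t_{k+1}^3$. Call $u$ *flat* if $|\partial^\alpha g(u)|\le t_{|\alpha|}$ whenever $1\le|\alpha|\le q-1$.

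*Step 1: points that are not flat.* Partition $\mathbb I^q$ into equal cubes with side between $s/2$ and $s$. Suppose a cube contains a point $u$ that is not flat and has $\|\nabla g(u)\|\le\lambda$. Consider the lowest order at which flatness fails. It yields $i$ and $\alpha$, with $1\le k=|\alpha|\le q-2$, such that
$$|\partial^\alpha g(u)|\le t_k,\qquad|\partial_i\partial^\alpha g(u)|>t_{k+1}.$$
The function $\partial^\alpha g$ lies in $\mathcal H_q^2(C)$. Hence $|\partial^\alpha g|\le Ct_k$ and $\|\nabla\partial^\alpha g\|\ge t_{k+1}/2$ on the whole cube.

Apply Lemma 2 to $\partial^\alpha g$ with exponent $2$ and $\sigma=1$. For each $\alpha$, these cubes have total volume at most $Ct_k/t_{k+1}^2\le Ct_{q-1}$. So there are at most $Ct_{q-1}s^{-q}$ of them in all. Since $\lambda=s^q\le s^{q-1}$, Lemma 1 shows that they contribute at most $Ct_{q-1}$ to the measure of the neighborhood. This is a fixed positive power of $\lambda$, which suffices.

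*Step 2: a scale function.* By the extension theorem for $W^{q,\infty}$ (Stein 1970, Chapter VI), $g$ extends to $\mathbb R^q$ with derivatives up to order $q$ bounded by $C$. Using a smooth cutoff, modify the extension away from $\mathbb I^q$ so that $g(u)=u_1$ outside $[-1,2]^q$. The derivatives of order $q-1$ remain $C$-Lipschitz. Define
$$\varrho(u)=\max_{1\le|\alpha|\le q-1}|\partial^\alpha g(u)|^{1/(q-|\alpha|)}.$$
Then $\varrho=1$ outside $[-1,2]^q$. Taylor's formula gives a constant $A\ge1$ such that
$$\varrho(u)\le\ell\ \text{ and }\ \|u'-u\|\le\ell\quad\Longrightarrow\quad\varrho(u')\le A\ell.\tag{3}$$

Let $B=\lceil2A\rceil$ and $\ell_j=B^{-j}$. Let $J$ be the largest integer with $\ell_J\ge t_{q-1}^{1/(q-1)}$. Then $J\ge c\log(e/\lambda)$, $\ell_J^q\ge\lambda$, and every flat point has $\varrho\le\ell_J$.

Let $\mathcal K_J$ be a partition of $\mathbb R$ into half-open intervals of length $\ell_J^q$. Let $\Omega$ be the union of those that meet $g(\{\varrho\le\ell_J\})$. Flat points contribute at most $3|\Omega|$ to the neighborhood, so it remains to prove $|\Omega|\le CJ^{-q}$.

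For $j=J,\dots,1$, form $\mathcal K_{j-1}$ by merging the intervals of $\mathcal K_j$ into blocks of $B^q$ consecutive ones. Call the second interval of each block *marked*. Both of its neighbors lie in the same block. Write $\nu(I)=|I\cap\Omega|$. Among the $B^q$ possible offsets of the blocks, choose one for which
$$\sum_{I\in\mathcal K_j\text{ marked}}\nu(I)\ge B^{-q}|\Omega|.\tag{4}$$
Finally, define
$$\Lambda_j(I)=\int_{\{g\in I\}}(1-\varrho/\ell_j)_+\,du .$$

*Step 3: growth across one scale.* Let $1\le j\le J$ and $\ell=\ell_j$. Take $I\in\mathcal K_j$ with $\nu(I)>0$. Let $3I$ be the union of $I$ and its two neighbors, and put $\Gamma(I)=\Lambda_{j-1}(3I)-\Lambda_j(3I)$. We claim that
$$\big(\Lambda_j(I)+\Gamma(I)\big)^{1/q}\ge\Lambda_j(I)^{1/q}+c\ell.\tag{5}$$

Consider the compactly supported Lipschitz function
$$v(u)=\Big(1-\frac{\operatorname{dist}(g(u),I)}{\ell^q}\Big)_+\Big(1-\frac{\operatorname{dist}(u,\{\varrho\le\ell\})}{\ell}\Big)_+ .$$
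By (3), $\{v>0\}$ is contained in $S=\{g\in3I,\ \varrho\le A\ell\}$. On $S$ we have $\|\nabla g\|\le\sqrt q\,\varrho^{q-1}\le C\varrho\,\ell^{q-2}$. The gradient of the second factor vanishes almost everywhere on $\{\varrho\le\ell\}$. Elsewhere its norm is at most $1/\ell\le\varrho/\ell^2$. Therefore, almost everywhere,
$$\|\nabla v\|\le C\varrho\,\ell^{-2}\,\mathbf 1_S\le C/\ell .$$

Since $B\ge2A$, on $\{\varrho\le A\ell\}$ we have
$$\Big(1-\frac{\varrho}{B\ell}\Big)_+-\Big(1-\frac\varrho\ell\Big)_+\ge\frac{\varrho}{2A\ell},$$
and the left side is nonnegative everywhere. Thus $\int\|\nabla v\|\le C\,\Gamma(I)/\ell$.

Next, $v=1$ on $\{g\in I,\ \varrho\le\ell\}$. This set has measure at least $\Lambda_j(I)$, and it is nonempty because $\nu(I)>0$. The Lipschitz bound then gives $v\ge1/2$ on a ball of radius $c\ell$. Hence $\int v^{q/(q-1)}\ge c(\Lambda_j(I)+\ell^q)$. The Sobolev inequality $\|v\|_{L^{q/(q-1)}}\le C\|\nabla v\|_{L^1}$ now yields
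$$\Gamma(I)\ge c\ell\big(\Lambda_j(I)^{1/q}+\ell\big)^{q-1}.$$
This implies (5), because $(a+c'\ell)^q-a^q\le qc'\ell(a+\ell)^{q-1}$ for $a\ge0$ and $0<c'\le1$.

*Step 4: summing over scales.* Put
$$\Psi_j=\sum_{I\in\mathcal K_j}\Lambda_j(I)^{1/q}\nu(I)^{1-1/q}.$$
For a block $I'\in\mathcal K_{j-1}$ with marked interval $I^*$, we have $\Lambda_{j-1}(I')\ge\sum_{I\subset I'}\Lambda_j(I)+\Gamma(I^*)$. Attach $\Gamma(I^*)$ to the term $I=I^*$ and apply Hölder's inequality. By (5) and $\ell_j\ge\nu(I^*)^{1/q}$,
$$\Lambda_{j-1}(I')^{1/q}\nu(I')^{1-1/q}\ge\sum_{I\subset I'}\Lambda_j(I)^{1/q}\nu(I)^{1-1/q}+c\,\nu(I^*).$$
When $\nu(I^*)=0$, this follows from Hölder's inequality alone.

Summing over blocks and using (4) gives $\Psi_{j-1}\ge\Psi_j+c|\Omega|$. On the other hand, $\sum_I\Lambda_0(I)\le3^q$, so Hölder's inequality gives $\Psi_0\le3|\Omega|^{1-1/q}$. Therefore $cJ|\Omega|\le3|\Omega|^{1-1/q}$, that is, $|\Omega|\le CJ^{-q}$. $\Box$

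**Proposition 3.** *Under Assumption 1 there are constants $K$ and $L'$ such that $\hat f\in\mathcal H_d^r(L')$ for every data set, and*
$$\sup_{P\in\mathcal P}\ \sup_{x\in\mathbb I^d}E\big(\hat f(x)-f^\diamond(x)\big)^2\le Cn^{-2r/(2r+d)}.$$

**Proof.** *Step 1: smoothness.* Put $F_k=\hat f$ for $k>k_n$. Each point lies in at most $3^d$ boxes of a given level. The acceptance rule and Leibniz's formula therefore give, with $C_0$ independent of $K$,
$$|\partial^\alpha(F_k-F_{k-1})|\le C_0Kh_k^{r-|\alpha|},\qquad|\alpha|\le p.\tag{6}$$
We claim that
$$|\partial^\alpha F_k|\le(1+C_0)Kh_k^{r-p},\qquad|\alpha|=p.\tag{7}$$
Since $\partial^\alpha P_{k,z}=0$, the acceptance rule gives $|\partial^\alpha F_{k-1}|\le Kh_k^{r-p}$ on an accepted box. There (7) follows from (6). Outside the accepted boxes, $F_k=F_{k-1}$ locally. There (7) follows by induction, because $h_k^{r-p}$ is nondecreasing in $k$.

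For $|\alpha|\le p-1<r$, summing (6) gives
$$|\partial^\alpha(\hat f-F_k)|\le CKh_k^{r-|\alpha|},\qquad k\ge-1.\tag{8}$$
Taking $k=-1$ bounds these derivatives of $\hat f$. For $x\ne x'$, choose $k\ge0$ with $h_k\le\|x-x'\|_\infty<2h_k$. By (7) and (8), for $|\alpha|=p-1$,
$$|\partial^\alpha\hat f(x)-\partial^\alpha\hat f(x')|\le CKh_k^{r-p+1}.$$
So $\hat f\in\mathcal H_d^r(L')$ with $L'=CK$.

*Step 2: one node.* Fix $(k,z)$ and drop these subscripts. Let $T=b^T\beta$ be the Taylor polynomial of $f^\diamond$ at $z$, and put
$$\bar\Sigma=\frac{\Sigma}{nh^d},\qquad\bar e=\frac{S-\Sigma\beta}{nh^d}.$$
The rescaled box $(Q-z)/h$ contains a unit cube with a vertex at the origin. Hence the least eigenvalue of $E\bar\Sigma$ is at least $c$. Also $\|E\bar e\|\le Ch^r$, and each entry of $\bar\Sigma$ and $\bar e$ has variance at most $C/(nh^d)$.

By Chebyshev's inequality, outside an event of probability at most $C/(nh^{2r+d})$, the least eigenvalue of $\bar\Sigma$ is at least $c/2$ and $\|\bar e\|\le Ch^r$. In that case $P_{k,z}-T=b^T\bar\Sigma^{-1}\bar e$, so
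$$\sup_{Q_{k,z}}|P_{k,z}-f^\diamond|\le K_0h_k^r\tag{9}$$
for a constant $K_0$ independent of $K$. Call the node *good* if (9) holds.

Suppose the node is good. Let $x'\in Q_{k,z}$, and let $T_{x'}$ be the Taylor polynomial of $f^\diamond$ at $x'$. Then $|P_{k,z}-T_{x'}|\le Ch_k^r$ on the box. By the equivalence of norms on polynomials of bounded degree,
$$|\partial^\alpha(P_{k,z}-T_{x'})(x')|\le Ch_k^{r-|\alpha|},\qquad|\alpha|\le p.\tag{10}$$

*Step 3: one query.* Fix $x$ and let $\mathcal N_k=\{x'\in\mathbb I^d:\|x'-x\|_\infty<3h_k\}$. Call $(k,z)$ *relevant* if its box meets $\mathcal N_k$. Each level has at most $9^d$ relevant nodes.

We claim the following for a sufficiently large constant $K$. If all relevant nodes of levels at most $k$ are good, then
$$F_k=\sum_z\psi_{k,z}P_{k,z}\quad\text{on }\mathcal N_k.\tag{11}$$
It suffices to show that all relevant nodes of level $k$ are accepted. For $k=0$ this follows from (10). For $k\ge1$, a relevant box lies in $\mathcal N_{k-1}$. By induction, on that set,
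$$P_{k,z}-F_{k-1}=\sum_{z'}\psi_{k-1,z'}\,(P_{k,z}-P_{k-1,z'}).$$
At a point $x'$ of the box, only relevant nodes $(k-1,z')$ whose boxes contain $x'$ contribute. Apply (10) to both polynomials and use Leibniz's formula. This bounds the derivative of order $\alpha$ by $Ch_k^{r-|\alpha|}$, with $C$ independent of $K$. Choosing $K\ge C$ proves (11).

Let $k^*$ be the first level with a relevant node that is not good, and let $k^*=k_n+1$ if there is none. By (8), (9) and (11), $|\hat f(x)-f^\diamond(x)|\le Ch_{k^*}^r$. For $k^*=0$ this holds because both functions are bounded. Consequently,
$$E\big(\hat f(x)-f^\diamond(x)\big)^2\le Ch_{k_n}^{2r}+C\sum_{k=0}^{k_n}\frac{h_k^{2r}}{nh_k^{2r+d}}\le Cn^{-2r/(2r+d)}.\qquad\Box$$

**Proof of Proposition 1.** At most $C/\delta$ intervals meet the range of $g$, and each contributes at most $(4\mu)^q$. This proves the claim whenever $\omega(\delta/\mu)=1$. So assume $r\ge q\ge2$ and $t=\delta/\mu<1$.

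*The case $r=q$.* Put $\lambda=t^{1/4}$, so that $\delta\le\lambda$. By Lemma 3, at most $C\omega(t)/\delta$ intervals meet $g(\{\|\nabla g\|\le\lambda\})$. Together they contribute at most $C\mu^q\omega(t)/\delta$.

By Lemma 2 with $\sigma=4\mu$, each other interval contributes at most $C\mu^{q-1}\delta\lambda^{-2}$. Their total is at most
$$C\mu^{q-1}t^{-1/2}=C\frac{\mu^q}\delta\,t^{1/2}\le C\frac{\mu^q}{\delta}\,\omega(t).$$

*The case $r>q$.* Put $s_0=t^{1/(r-1)}$. The claimed bound equals $C(\mu/s_0)^{q-1}$. Since $\mathrm{Leak}\le1$, we may assume $s_0\ge\mu$. Let $s_i=2^is_0$, and note that $s_i^r\ge t\mu=\delta$.

For $s_i\le1$, let $\mathcal J_i$ be the family of intervals that meet $g(\{\|\nabla g\|\le s_i^{r-1}\})$. For the first $i$ with $s_i>1$, let $\mathcal J_i$ consist of all intervals that meet the range of $g$, and stop there. We have
$$\#\mathcal J_i\le Cs_i^{r-q}/\delta .$$
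For $s_i\le1$ this follows from Lemma 1 applied to $Cs_i^{-q}$ cubes. For the last index it is immediate.

The intervals of $\mathcal J_0$ contribute at most $C\mu^qs_0^{r-q}/\delta=C(\mu/s_0)^{q-1}$. By Lemma 2 and $\mu\le s_i$, each interval of $\mathcal J_{i+1}\setminus\mathcal J_i$ contributes at most $C\mu^{q-1}\delta s_i^{1-r}$. These intervals contribute in total at most
$$C\sum_{i\ge0}(\mu/s_i)^{q-1}\le C(\mu/s_0)^{q-1}.\qquad\Box$$

**Proof of Proposition 2.** Consider the map from the masks shared within $H$ to the tuple $(\sum_{i\in H\setminus\{j\}}\xi_{ji})_{j\in H}$. It is a continuous homomorphism onto the compact group of tuples with zero sum, so its value is uniform on that group. Given $D$ and the other masks, $(W_j)_{j\in H}$ is therefore uniform subject to its sum.

Hence the conditional law of the coalition's view given $D$ depends only on the coalition's own data and on $\sum_{j\in H}s(D_j)$. Queries add nothing, since the coalition can compute their answers from this view.

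When $H$ contains all doctors, the randomly ordered list of data sets determines this sum. Given the list, the view is thus independent of the ownership of the sets. This proves $RL^\star=V_0$.

For (1), let $\mathcal G$ be generated by the unordered collection of the $n_H$ records of the doctors in $H$. Given $\mathcal G$, the view is independent of $D_j$. Therefore
$$E\|\tilde g-g_j\|^2\ge E\|g_j-Eg_j\|^2-E\big\|E[g_j\mid\mathcal G]-Eg_j\big\|^2 .$$
Now $E[g_j\mid\mathcal G]$ is the U-statistic of order $n_j$ on $n_H$ independent records whose kernel is the symmetrization of $g$. By Hoeffding (1948, Theorem 5.2), the variance of such a statistic is at most $n_j/n_H$ times the variance of its kernel. Symmetrization does not increase variance. Applying this in each coordinate of an orthonormal basis gives (1). $\Box$

**Proof of Theorem 1.** *Upper bound.* Proposition 2 gives the guarantees for doctors. If $\delta>1$, then $CO^\star=U_0\le U$ and the error is at most $L^2\le L^2K_1^2\Delta^2$. If $\delta\le1$, then $|Y-\hat f(x)|\le\delta/2$, and Proposition 3 gives the error bound.

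It remains to bound $CO^\star$ when $\delta\le1$. Condition on $D$, the masks and the attacker's randomness, all of which are independent of the query. The guess is then a function of $w$ and the reported interval. Since $\hat f(\cdot,w)\in\mathcal H_q^r(L')$, Proposition 1 bounds the success probability by
$$p_{\max}\sup_w\mathrm{Leak}\big(\hat f(\cdot,w),\delta,\mu\big)\le CU\,\frac{\omega(K_1\theta\kappa)}{K_1\kappa},\qquad\theta=\frac{\mu^{q-1}}U .$$
Take $K_1\ge1$. There are three cases for the last fraction.

- If $\kappa=1$, it is at most $1/K_1$.
- If $r=q\ge2$ and $\theta<1$, then $\kappa=\omega(\theta)$ and $\omega(K_1\theta\kappa)\le\omega(K_1\theta)\le(1+\log K_1)^q\kappa$. The fraction is at most $(1+\log K_1)^q/K_1$.
- If $r>q\ge2$ and $\theta<1$, then $(\theta\kappa)^{(r-q)/(r-1)}=\kappa$. The fraction is at most $K_1^{-(q-1)/(r-1)}$.

A sufficiently large constant $K_1$ therefore gives $CO^\star\le U$.

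*Lower bound, Step 1: the statistical term.* From now on, $\rho$ is uniform and the noise is independent with density $M^{-1}\cos^2(\pi t/(2M))$ on $[-M,M]$. Compare $f_0=0$ with $f_1(x)=ch^r\psi(x/h)$, where $h=n^{-1/(2r+d)}$. Both lie in $\mathcal H_d^r(L)$ for small $c$.

The square root of the noise density is Lipschitz and compactly supported. So the squared Hellinger distance between the two laws of $D$ is at most $Cn\int f_1^2$, which is at most $1/2$ for small $c$. The two-point bound (Tsybakov 2009, Theorem 2.2) at the query $x=0$ gives $\mathcal U(\Pi)\ge ch^{2r}$ for every protocol.

*Step 2: a guessing principle.* Let $\Pi$ satisfy $CO^\star\le U$. Put
$$N=\lfloor1/(2U)\rfloor\ge1,\qquad\sigma=4\mu/\sqrt q,\qquad\epsilon=\sqrt{8\,\mathcal U(\Pi)}.$$
We use the following fact.

> (G) No attacker can compute a set that contains $u$ with probability at least $3/4$ and is always covered by $N$ cubes of side $\sigma$.

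Otherwise the center of a randomly chosen cube would be within $2\mu$ of $u$ with probability at least $3/(4N)>U$.

By Markov's inequality, $|Y-f^\diamond(x)|\le\epsilon$ with probability at least $7/8$. We must show that $\epsilon\ge c\Delta$.

*Step 3: the case $\lceil1/\sigma\rceil^{q-1}\le N$.* This case includes $q=1$. Take $f^\diamond(x)=Lu_1$ and $b=\lfloor N/\lceil1/\sigma\rceil^{q-1}\rfloor\ge1$. If $2\epsilon/L\le b\sigma$, then the slab $\{u\in\mathbb I^q:|Lu_1-Y|\le\epsilon\}$ is covered by $N$ cubes of side $\sigma$, contrary to (G). Hence
$$\epsilon>Lb\sigma/2\ge c\mu^q/U\ge c\Delta .$$

*Step 4: a staircase function.* In the remaining case $q\ge2$. We may assume $r\ge1$, because $\Delta$ is the same for all $r\le1$ and $\mathcal H_d^1(L/\sqrt d)\subset\mathcal H_d^r(L)$ for such $r$.

Put $b=\lfloor N^{1/(q-1)}\rfloor\ge1$. Since $b<\lceil1/\sigma\rceil$, we have $b\sigma<1$. Choose the integer $J\ge1$ with $b\sigma/2<2^{-J}\le b\sigma$. For a small constant $c_*$, define
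$$\eta=\frac1{40q},\qquad\Theta=\sum_{i=0}^J2^{i(q/r-1)},\qquad a=\frac{c_*2^{-rJ}}{\Theta^r},\qquad\gamma_j=\frac{\eta\,2^{-J}2^{(J-j)q/r}}{\Theta}.$$

Start from $[0,1]$. At stage $j=1,\dots,J$, remove a central gap of length $\gamma_j$ from each current interval. The total length removed is $\sum_j2^{j-1}\gamma_j\le\eta/2$, so the construction is possible. It leaves $2^J$ intervals of a common length $\ell\in[2^{-J-1},2^{-J}]$. Label them by their binary addresses $(e_1,\dots,e_J)$.

Define $G=a\sum_je_j2^{q(J-j)}$ on the interval with address $(e_1,\dots,e_J)$. Across a gap of stage $j$, these values increase by at most
$$a2^{q(J-j)}=c_*\eta^{-r}\gamma_j^r .$$
Fill each gap with a rescaled copy of one fixed smooth monotone step that is constant near its ends. Then $0\le G\le Cc_*$. On a gap of stage $j$, we have $|G^{(k)}|\le Cc_*\gamma_j^{r-k}$ for $1\le k\le p$, and these derivatives vanish outside the gaps.

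For $r=1$, it follows that $G$ is $Cc_*$-Lipschitz. For $r>1$, the function $G^{(p-1)}$ is $(r-p+1)$-Hölder with constant $Cc_*$ on each gap and vanishes outside the gaps, so it is Hölder on $[0,1]$ with twice that constant. Thus $G\in\mathcal H_1^r(Cc_*)$.

Next fix $\phi\in C_c^\infty((0,1))$ with $0\le\phi\le1/2$ and $\phi(t)=t/2$ on $[\eta,1-\eta]$. On each remaining interval $[z_0,z_0+\ell]$ put $\tilde G(z)=a\,\phi((z-z_0)/\ell)$, and put $\tilde G=0$ on the gaps. Since $a\le Cc_*\ell^r$, the same argument gives $\tilde G\in\mathcal H_1^r(Cc_*)$. For small $c_*$, the function
$$f^\diamond(u,w)=\tilde G(u_1)+\sum_{i=1}^q2^{i-1}G(u_i)$$
therefore belongs to $\mathcal H_d^r(L)$.

The products of remaining intervals form $2^{qJ}$ cubes. On these cubes the sum takes distinct integer multiples of $a$, because the binary digits of the multiple list the $q$ addresses. Since $0\le\tilde G\le a/2$, values of $f^\diamond$ on different cubes differ by at least $a/2$.

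*Step 5: the attack.* Let $\mathcal C$ consist of the points of these cubes whose first coordinate lies in the part $[z_0+\eta\ell,\,z_0+(1-\eta)\ell]$ of its interval. Then $|\mathcal C|\ge1-q\eta/2-2\eta>7/8$. So the set
$$\mathcal C_Y=\{u'\in\mathcal C:|f^\diamond(u')-Y|\le\epsilon\}$$
contains $u$ with probability at least $3/4$.

Suppose that $\epsilon<a/(4b)$. Any two points of $\mathcal C_Y$ then have values less than $a/2$ apart, so they lie in the same cube. Within that cube, $f^\diamond$ restricted to $\mathcal C$ is an affine function of $u_1$ with slope $a/(2\ell)$. Their first coordinates thus differ by at most $4\epsilon\ell/a<\ell/b\le\sigma$. Their other coordinates differ by at most $\ell\le b\sigma$.

So $\mathcal C_Y$ is covered by $b^{q-1}\le N$ cubes of side $\sigma$, contrary to (G). We conclude that
$$\epsilon\ge\frac a{4b}\ge\frac{\sigma\,a\,2^J}{8}.$$

Finally, $b\asymp U^{-1/(q-1)}$ gives $2^{-J}\asymp\theta^{1/(q-1)}$. In particular $\theta\le C$, so $\theta\asymp\tau$ and $J+1\asymp\log(e/\tau)$. Evaluating $\Theta$ gives
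$$a2^J\asymp\begin{cases}2^{-(q-1)J},&r<q,\\ 2^{-(q-1)J}(J+1)^{-q},&r=q,\\ 2^{-(r-1)J},&r>q.\end{cases}$$
In each case $a2^J\asymp\theta\kappa$, and hence $\epsilon\ge c\mu\theta\kappa=c\Delta$. Together with Step 1, this proves the lower bound. The attacks in Steps 3 and 5 observe only $Y$. $\Box$

**Proof of Theorem 2.** Put $r'=\min(r,1)$.

*Upper bound.* Let $k$ be the largest nonnegative integer with $p_{\max}2^{kq}(4\mu)^q\le U$, and let $k=0$ if there is none. In both cases $2^{-k}\le C\mu U^{-1/q}$. The patient sends $Z=(\bar u,w)$, where $\bar u$ is the center of the dyadic cube of side $2^{-k}$ containing $u$. This is TQMA. The platform obtains $\hat f$ through MP and outputs $\hat f(Z)$.

For $k=0$ we have $CO^\star=U_0$. Otherwise, summing over the $2^{kq}$ cubes gives $CO^\star\le p_{\max}2^{kq}(4\mu)^q\le U$. Proposition 2 gives $RL^\star=V_0$. The error bound follows from Proposition 3 and $|f^\diamond(Z)-f^\diamond(x)|\le C2^{-kr'}$.

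*Lower bound.* Step 1 above supplies the statistical term. For the privacy term, we use a constant number of functions $\varphi_i\in\mathcal H_q^r(L)$ such that $\Phi=(\varphi_i)_i$ satisfies
$$\|\Phi(u)-\Phi(u')\|\ge c\|u-u'\|^{r'}.$$
For $r\ge1$, take $\varphi_i(u)=Lu_i$. For $r<1$, the theorem of Assouad (1983) gives a bi-Lipschitz embedding of $(\mathbb I^q,\|\cdot\|^r)$ into a finite-dimensional Euclidean space. Translate and rescale it to obtain $\Phi$.

Let $\Pi$ be a feasible query-perturbation protocol, and let the query be uniform. The law of $Z$ given the query does not depend on the regression function. For each $i$, an attacker who sees $Z$ can therefore simulate a data set with regression function $\varphi_i$ and complete the protocol on it.

The resulting vector of predictions $\mathbf Y$ satisfies $E\|\mathbf Y-\Phi(u)\|^2\le C\,\mathcal U(\Pi)$. With probability at least $3/4$, $u$ thus belongs to
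$$\{u':\|\mathbf Y-\Phi(u')\|^2\le4C\,\mathcal U(\Pi)\},$$
a set of diameter at most $C'\,\mathcal U(\Pi)^{1/(2r')}$. A set of diameter at most $\sigma\lfloor N^{1/q}\rfloor$ is covered by $N$ cubes of side $\sigma$. By (G), therefore,
$$C'\,\mathcal U(\Pi)^{1/(2r')}>\sigma\lfloor N^{1/q}\rfloor\ge c\mu U^{-1/q}.$$
Hence $\mathcal U(\Pi)\ge c(\mu^q/U)^{2r'/q}$. $\Box$
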